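# How Many Auxiliary Samples Must the Adaptive Exchange Algorithm Store?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive exchange (AEX) algorithm samples from a posterior with an intractable normalizing constant by resampling auxiliary variables from a weighted database. We ask how large a frozen database must be for the stationary distribution to approach the posterior in total variation. We consider exponential families with everywhere finite normalizing constants and log-concave priors, and let the parameter dimension $d$ grow. If the posterior is asymptotically normal and the prior asymptotically flat, the threshold is $2^{d/2+o(d)}$. No choice of points and weights can do with fewer, and importance sampling from the posterior predictive distribution attains this exponent. In the normal location model, the original AEX weights with subexponentially many auxiliary parameters, at distance $\sigma\sqrt d$ from the mode, have the larger threshold $e^{(1+\sigma^2)d/2+o(d)}$. Without normality, the worst-case threshold for importance-sampled databases is $d^{d/2+o(d)}$, whatever the size of the system or the strength of its dependence. The upper bounds and the result on the original weights assume independent draws and exact importance weights.

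**Keywords:** Exchange Algorithm; Importance Sampling; Intractable Normalizing Constant; Log-Concavity; Monte Carlo Likelihood.

## 1 Introduction

Many models for spatial and network data have a likelihood that is known only up to a function of the parameter. Suppose that the observation $\boldsymbol y$ comes from the exponential family

$$f(\boldsymbol x|\theta)=\frac{\varphi(\boldsymbol x,\theta)}{\kappa(\theta)},\qquad \varphi(\boldsymbol x,\theta)=e^{\theta\cdot S(\boldsymbol x)},\qquad \theta\in\mathbb R^d, \tag{1}$$

where densities are taken with respect to a fixed base measure and $\kappa$ cannot be evaluated. Subtracting a constant from $S$, we take $S(\boldsymbol y)=0$. For a prior density $\pi_0$, the posterior is then

$$p(\theta)\propto \pi_0(\theta)/\kappa(\theta). \tag{2}$$

Monte Carlo methods for (2) can be divided according to whether they keep their simulations. The first group simulates new data at every iteration. It includes the algorithm of Møller et al. (2006), the exchange algorithm of Murray, Ghahramani and MacKay (2006), and the double Metropolis-Hastings sampler of Liang (2010). The second group stores simulated data and reweights them for each new parameter value. It includes Monte Carlo likelihood (Geyer and Thompson, 1992), the method of Atchadé, Lartillot and Robert (2013), and the adaptive exchange (AEX) algorithm of Liang, Jin, Song and Liu (2016). Park and Haran (2018) and Haran, Kang and Park (2026) review these methods.

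Liang et al. (2016) proved that AEX converges as its database grows without bound. They also argued that it should suit high-dimensional problems, because all the auxiliary distributions make the observation plausible and therefore overlap. Park and Haran (2018), on the other hand, pointed to its memory requirements. This raises the question of how large the database has to be.

The closest results that we know are of two kinds. Habeck, Rudolf and Sprungk (2020) bound the error of a posterior built from an estimate of $\kappa$, and Hofstadler and Rudolf (2026) analyze the cost of an adaptive sampler for doubly intractable problems. The constants in such bounds depend on the model and the estimator. Chatterjee and Diaconis (2018) show that importance sampling for one target needs about $e^{\mathrm{KL}}$ draws when the log weight is concentrated; see also Agapiou et al. (2017). Their theorem does not settle either direction of our question. A poor estimate of $\kappa$ can give a good posterior, since constant factors cancel and the weights need not be importance weights. Conversely, an estimate that is accurate on almost all of the posterior mass can give a poor posterior, since it enters (2) through its reciprocal.

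In this paper we determine three thresholds for the size $N$ of a frozen database, with error measured in total variation and $d\to\infty$. Throughout, $\kappa$ is finite and the prior is log-concave.

1. If the posterior is asymptotically normal and the prior asymptotically flat, then every database with vanishing error has $N\ge 2^{d/2-o(d)}$, however its points and weights are chosen. Posterior predictive draws attain this exponent (Theorem 3.1).
2. In the normal location model, take $e^{o(d)}$ auxiliary parameters at distance $\sigma\sqrt d$ from the mode, with the original AEX weights. The error then jumps from one to zero at $N=e^{(1+\sigma^2)d/2+o(d)}$ (Theorem 4.1).
3. For every model, $d^{(1/2+\delta)d}$ draws from a suitable mixture suffice, for any fixed $\delta>0$ (Theorem 5.1). For some models, no importance-sampled database of size $d^{(1/2-\delta)d}$ does (Theorem 5.2).

The upper bounds and the second result use independent draws and exact importance weights. They concern storage, and do not bound the time needed to build the database.

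Section 2 identifies the distribution sampled by AEX. Section 3 treats asymptotically normal posteriors, Section 4 the normal location model, and Section 5 general exponential families. Section 6 discusses what remains open.

## 2 The Adaptive Exchange Algorithm with a Frozen Database

The following condition is assumed throughout.

$(A_0)$ The function $\psi=\log\kappa$ is finite on $\mathbb R^d$. The prior is $\pi_0=e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex and lower semicontinuous. The posterior is proper.

This covers every model with a finite sample space and a uniform prior on a convex body, including the autologistic examples of Liang et al. (2016).

### 2.1 The Stationary Distribution

A *database* $D$ of size $N$ consists of points $\boldsymbol z_1,\dots,\boldsymbol z_N$ and positive weights $\omega_1,\dots,\omega_N$. Put

$$\kappa_D(\theta)=\sum_{j=1}^N\omega_j\varphi(\boldsymbol z_j,\theta),\qquad \psi_D=\log\kappa_D,\qquad W=\kappa_D/\kappa .$$

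When $D$ is held fixed, the target chain of AEX moves from $\theta$ as follows.

**Frozen AEX Algorithm**

1. Draw $\theta'$ from a proposal density $q(\cdot|\theta)$.
2. Select the index $j$ with probability $\omega_j\varphi(\boldsymbol z_j,\theta')/\kappa_D(\theta')$.
3. Accept $\theta'$ with probability
$$\min\left\{1,\ \frac{\pi_0(\theta')q(\theta|\theta')\varphi(\boldsymbol z_j,\theta)}{\pi_0(\theta)q(\theta'|\theta)\varphi(\boldsymbol z_j,\theta')}\right\}.$$

**Lemma 2.1** *The frozen AEX chain is reversible with respect to $\pi_0(\theta)\kappa_D(\theta)^{-1}d\theta$.*

*Proof.* Under this measure, the flow from $\theta$ to $\theta'$ through the index $j$ is

$$\frac{\omega_j}{\kappa_D(\theta)\kappa_D(\theta')}\min\{\pi_0(\theta)q(\theta'|\theta)\varphi(\boldsymbol z_j,\theta'),\ \pi_0(\theta')q(\theta|\theta')\varphi(\boldsymbol z_j,\theta)\},$$

which is unchanged when $\theta$ and $\theta'$ are swapped. ∎

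This is the argument of Murray et al. (2006), applied to the exponential family carried by the database. It shows that frozen AEX targets the Monte Carlo likelihood posterior $p_D\propto\pi_0/\kappa_D$. We define

$$\operatorname{Err}(D)=\|p_D-p\|_{TV},$$

with $\operatorname{Err}(D)=1$ if $\pi_0/\kappa_D$ is not integrable. The function $p/W$ is an unnormalized version of $p_D$, and it is log-concave.

### 2.2 Choice of Weights

We call $D$ *importance-sampled* if each $\boldsymbol z_j$ is drawn from a trial density $g_j$ and $\omega_j=1/\{Ng_j(\boldsymbol z_j)\}$. The density $g_j$ may be random, in which case it is the conditional density of $\boldsymbol z_j$ given $g_j$.

Let $\lambda$ be a distribution of auxiliary parameters. Draw independent pairs $\vartheta_j\sim\lambda$, $\boldsymbol z_j\sim f(\cdot|\vartheta_j)$. We use two kinds of weights.

- The *AEX weights* take $g_j=f(\cdot|\vartheta_j)$. This is rule (9) of Liang et al. (2016), with equal sampling frequencies and the abundance factors at their limits.
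- The *mixture weights* take $g_j=g_\lambda=\int f(\cdot|\vartheta)\lambda(d\vartheta)$, as in the balance heuristic of Veach and Guibas (1995).

In both cases, $W(\theta)$ is an average of independent, identically distributed variables $f(\boldsymbol z_j|\theta)/g_j(\boldsymbol z_j)$ with mean one. We control it by the usual truncation, as in Chatterjee and Diaconis (2018).

**Lemma 2.2** *Let $\bar R$ be the average of $N$ independent copies of $R\ge0$, where $ER=1$. Let $B>0$ and $\beta=E[R1_{R>B}]$. Then, for $\epsilon>0$,*

$$E|\bar R-1|\le2\beta+\sqrt{B/N},\qquad P(\bar R<1-\beta-\epsilon)\le \frac{B}{N\epsilon^2}.$$

*Proof.* The average of the copies of $R1_{R\le B}$ has mean $1-\beta$ and variance at most $B/N$. The remainder is nonnegative and has mean $\beta$. ∎

## 3 Database Size for Asymptotically Normal Posteriors

Consider a sequence of models, priors and observations indexed by $d$. Let $\gamma$ denote the standard normal distribution on $\mathbb R^d$ and also its density. An affine change of $\theta$ preserves the form (1), after a change of base measure. We assume that such a change has been made so that:

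$(A_1)$ $\|p-\gamma\|_{TV}\to0$.

$(A_2)$ There are constants $c_d>0$ such that $\pi_0/c_d\to1$ in $\gamma$-probability.

Condition $(A_1)$ is the conclusion of a Bernstein-von Mises theorem in growing dimension, such as that of Ghosal (2000). We make no assumption of asymptotic normality for $S$.

By $(A_1)$, $p/\gamma\to1$ in $\gamma$-probability. Hence, by $(A_2)$, the base measure can be multiplied by a constant so that

$$u(\theta):=\psi(\theta)-|\theta|^2/2\to0\quad\text{in }\gamma\text{-probability}. \tag{3}$$

In Section 3.1 we derive from (3) the location of an auxiliary sample and the size of its importance weight. In Section 3.2 we show that $p_D$ cannot place mass away from the posterior. Section 3.3 gives the threshold.

### 3.1 Location and Weight of an Auxiliary Sample

**Lemma 3.1** *Assume $(A_0)$–$(A_2)$. Let $\theta\sim p$, $\boldsymbol x\sim f(\cdot|\theta)$ and $s=S(\boldsymbol x)$. Then $|\theta-s/2|^2/d\to1/2$ in probability.*

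*Proof.* Let $h\sim N(0,I/d)$ be independent of $(\theta,s)$, and fix $t\in\mathbb R$. The law of $\theta+th$ is within $\|p-\gamma\|_{TV}$ of $N(0,(1+t^2/d)I)$, whose Kullback-Leibler divergence from $\gamma$ is at most $t^4/(4d)$. So $u(\theta+th)\to0$ in probability, and

$$E\big[e^{th\cdot(s-\theta)}\,\big|\,\theta,h\big]=\exp\{t^2|h|^2/2+u(\theta+th)-u(\theta)\}\to e^{t^2/2}$$

in probability.

Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $t$, and hence for all $t$ by convexity. By the continuity theorem for moment generating functions, $E[e^{ith\cdot(s-\theta)}|\theta,h]\to e^{-t^2/2}$ in probability. Also, $h\cdot\theta$ converges in law to $N(0,1)$. Therefore

$$E\exp\{-t^2|s-2\theta|^2/(2d)\}=E\,e^{ith\cdot(s-2\theta)}\to e^{-t^2}$$

for every $t$. This convergence of Laplace transforms gives $|s-2\theta|^2/d\to2$ in probability. ∎

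Let $g_p$ be the posterior predictive density, that is, $g_\lambda$ with $\lambda=p$.

**Lemma 3.2** *In the setting of Lemma 3.1, for every $\delta>0$,*

$$P\big(f(\boldsymbol x|\theta)/g_p(\boldsymbol x)>2^{(1/2+\delta)d}\big)\to0 .$$

*Proof.* Choose $\epsilon_d\to0$ so slowly that $G=\{|u|\le\epsilon_d,\ |\log(p/\gamma)|\le\epsilon_d\}$ has $\gamma(G)\to1$. Let $\nu_s$ denote $N(s/2,I/2)$ and its density. For $\vartheta\in G$, completing the square shows that

$$p(\vartheta)f(\boldsymbol x|\vartheta)\quad\text{and}\quad 2^{-d/2}e^{|s|^2/4}\nu_s(\vartheta) \tag{4}$$

agree within a factor $e^{2\epsilon_d}$. Integrating over $G$ bounds $g_p(\boldsymbol x)$ from below. On the event $\theta\in G$, this gives

$$\log\frac{f(\boldsymbol x|\theta)}{g_p(\boldsymbol x)}\le\frac d2\log2+\frac{|\theta|^2}2-|\theta-s/2|^2-\log\nu_s(G)+3\epsilon_d .$$

By Lemma 3.1, it remains to prove that $d^{-1}\log\nu_s(G)\to0$ in probability.

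Put $\rho=1-1/d$, and take one Ornstein-Uhlenbeck step for $\nu_s$:

$$\theta'=\theta-(\theta-s/2)/d+h,\qquad h\sim N\big(0,\tfrac12(1-\rho^2)I\big),$$

with $h$ independent of $(\theta,s)$. The variance of each coordinate of $h$ lies in $[1/(2d),1/d]$. As in Lemma 3.1, $P(\theta+h\notin G)\to0$.

When $|\theta-s/2|^2\le d$, the squared length of the drift is at most twice that variance. The Cauchy-Schwarz inequality then gives

$$P(\theta'\notin G\,|\,\theta,s)\le e\,P(\theta+h\notin G\,|\,\theta)^{1/2}.$$

Hence $P(\theta\in G,\theta'\in G)\to1$.

Nelson's (1973) hypercontractive inequality states that the Ornstein-Uhlenbeck operators of a Gaussian measure satisfy $\|T_{\sqrt\rho}F\|_2\le\|F\|_{1+\rho}$. Thus $\int_GT_\rho1_G\,d\nu_s\le\nu_s(G)^{2/(1+\rho)}$. By (4),

$$P(\theta'\in G\,|\,\theta\in G,s)\le e^{4\epsilon_d}\nu_s(G)^{(1-\rho)/(1+\rho)}=e^{4\epsilon_d}\nu_s(G)^{1/(2d-1)}.$$

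It follows that $E\,\nu_s(G)^{1/(2d-1)}\to1$, which proves the claim. ∎

### 3.2 Log-Concave Functions Close to a Normal Density

The next lemma shows, with a constant free of the dimension, that a log-concave function cannot hide mass in a set of small normal probability.

**Lemma 3.3** *Let $0<\epsilon\le1/100$. If $F$ is log-concave on $\mathbb R^d$ and $\gamma\{|\log(F/\gamma)|<\epsilon\}>1-\epsilon$, then $\int F\le1+130\epsilon$.*

We use two published results.

- The localization lemma (Lovász and Simonovits, 1993, Lemma 2.5): if two lower semicontinuous integrable functions on $\mathbb R^d$ have positive integrals, then both have positive integrals over some segment, possibly a point, against the $(d-1)$th power of a nonnegative affine function.
- The one-dimensional case of Caffarelli (2000): if $w$ is a density on $\mathbb R$ with $w(t)e^{t^2/2}$ log-concave, then the increasing map $T$ carrying $N(0,1)$ to $w$ is 1-Lipschitz.

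*Proof.* Suppose that $\int F>1+130\epsilon$. Set $F$ to zero outside the interior of its support and outside a large open ball, keeping both strict inequalities. Then $F$ is lower semicontinuous and integrable, and $G=\{|\log(F/\gamma)|<\epsilon\}$ is open.

Apply localization to $(1_G-1+\epsilon)\gamma$ and $F-(1+130\epsilon)\gamma$. These are never positive at the same point, so the segment is nondegenerate. Parametrize it by arc length and write $v=\log(\gamma/F)$ on it. We obtain a probability density $w$ such that $w(t)e^{t^2/2}$ is log-concave, $v(t)+t^2/2$ is convex, and

$$w(G^c)<\epsilon,\qquad \int e^{-v}w>1+130\epsilon. \tag{5}$$

Let $Q(t)=\int_t^\infty w$, which is log-concave. Every interval of $w$-mass at least $\epsilon$ meets $G$. If $a<b$ belong to $G$ and $t\ge b$, convexity of $v(t)+(t-a)(t-b)/2$ gives

$$-v(t)\le\epsilon+2\epsilon\frac{t-b}{b-a}+\frac{(t-a)^2}2. \tag{6}$$

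*Central part.* Suppose that $x=Q(t)\in[5\epsilon,1/2]$. Choose $a,b\in G$ with $Q(b)\in[x,1.2x]$ and $Q(a)\in[1.4x,1.6x]$. Log-concavity of $Q$ gives

$$\frac{t-b}{b-a}\le\frac{\log1.2}{\log(7/6)}<2.$$

The normal hazard rate exceeds $1/3$ wherever the upper tail probability is at most $0.8$. Since $T$ is 1-Lipschitz, $t-a\le3\log1.6<2$. So $-v(t)\le3$ by (6).

*Tail.* Choose $a,b\in G$ with $Q(b)\in[5\epsilon,6\epsilon]$ and $Q(a)\in[12\epsilon,13\epsilon]$. Then $z=T^{-1}(a)\ge1$. The function $\tilde w(t)=w(t)e^{(t-a)^2/2}1_{t\ge a}$ is log-concave. With $\phi$ the standard normal density on $\mathbb R$,

$$\int\tilde w\le\int_z^\infty e^{(x-z)^2/2}\phi(x)\,dx=\frac{\phi(z)}z\le2Q(a).$$

On the other hand, $\int_a^b\tilde w\ge Q(a)-Q(b)\ge Q(a)/2$. Under the normalized $\tilde w$, the variable $Y=(t-a)/(b-a)$ therefore has $P(Y>1)\le3/4$. By log-concavity, $P(Y>x)\le(3/4)^x$ for $x\ge1$, so $Ee^{2\epsilon Y}\le2$. Now (6) gives

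$$\int_b^\infty e^{-v}w\le4e^\epsilon Q(a)\le53\epsilon .$$

The same bounds hold to the left of the median. Hence $\int e^{-v}w\le e^\epsilon+e^3\epsilon+106\epsilon<1+130\epsilon$, contrary to (5). ∎

**Corollary 3.1** *Assume $(A_0)$ and $(A_1)$. Let $D$ be a random database, and let $\theta\sim p$ be independent of it. If $W(\theta)\to1$ in probability, then $\operatorname{Err}(D)\to0$ in probability.*

*Proof.* For each fixed $\epsilon$, the log-concave function $F=p/W$ satisfies the hypothesis of Lemma 3.3 with probability tending to one. On that event, $\int F\le1+130\epsilon$ and $\int\min(F,\gamma)\ge e^{-\epsilon}(1-\epsilon)$. Thus $\int|F-\gamma|\to0$ in probability, and the same is true after normalizing $F$. ∎

### 3.3 The Threshold

**Theorem 3.1** *(Optimal Database Size) Assume $(A_0)$–$(A_2)$.*

*(a) Any sequence of databases with $\operatorname{Err}(D)\to0$ satisfies $\liminf d^{-1}\log_2N\ge1/2$.*

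*(b) Fix $\delta>0$ and let $N\ge2^{(1/2+\delta)d}$. For independent draws with $\lambda=p$ and the mixture weights, $\operatorname{Err}(D)\to0$ in probability.*

*Proof.* (a) Consider the exponential family with base measure $\sum_j\omega_j\delta_{\boldsymbol z_j}$. Its normalizing constant is $\kappa_D$, and (2) for this family is $p_D$. Since $\operatorname{Err}(D)\to0$, it satisfies $(A_0)$–$(A_2)$ for large $d$. The proof of Lemma 3.1 uses only (2) and these conditions, so it applies to this family.

Fix $\eta\in(0,1)$. It follows that the $N$ sets

$$C_j=\{\theta:\ |\theta-S(\boldsymbol z_j)/2|^2\le(1+\eta)d/2,\ \ |\theta|^2\ge(1-\eta)d\}$$

together have $\gamma$-probability tending to one. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, so

$$\gamma(C_j)\le(2\pi)^{-d/2}e^{-(1-\eta)d/2}\{\pi e(1+\eta)\}^{d/2}\le2^{-d/2}e^{\eta d}.$$

Therefore $N\ge(1-o(1))2^{d/2}e^{-\eta d}$. Let $\eta\downarrow0$.

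(b) Apply Lemma 2.2 for each $\theta$, with $B=2^{(1+\delta)d/2}$, and average over $\theta\sim p$. The average of $\beta$ tends to zero by Lemma 3.2, and $B/N\to0$. So $E|W(\theta)-1|\to0$, and Corollary 3.1 applies. ∎

Two remarks clarify the scope of the theorem.

- Part (a) allows the points and weights to be optimized with full knowledge of $\kappa$. Thinning, reweighting, quasi-Monte Carlo designs and adaptive selection of auxiliary parameters therefore cannot lower the exponent.
- The exponent, half a bit per parameter, is the capacity of a Gaussian channel with unit signal-to-noise ratio. In this respect the theorem resembles channel resolvability (Han and Verdú, 1993). There an output density is approximated by a finite mixture, whereas here the posterior is approximated by the reciprocal of a finite sum.

## 4 Normal Location Model

AEX uses a modest number of auxiliary parameters, spread more widely than the posterior by a fractional pilot run. To find the cost of this design, let $\boldsymbol x\sim N(\theta,I)$ and $\boldsymbol y=0$, with a flat prior. Then $p=\gamma$. Let $\lambda$ be uniform on points $\theta^{(1)},\dots,\theta^{(m)}$ satisfying:

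$(A_3)$ $\log m=o(d)$, and $\max_i\big||\theta^{(i)}|^2/d-\sigma^2\big|\to0$ for some $\sigma\ge0$.

**Theorem 4.1** *(Threshold for the AEX Weights) In the normal location model, assume $(A_3)$, and use independent draws with the AEX weights. Suppose that $d^{-1}\log N\to\alpha\in[0,\infty)$. Then, in probability, $\operatorname{Err}(D)\to0$ if $\alpha>(1+\sigma^2)/2$, and $\operatorname{Err}(D)\to1$ if $\alpha<(1+\sigma^2)/2$.*

*Proof.* Let $\xi\sim\gamma$ be independent of $D$. Fix $t\ge1$ and put $k_t=(t^2+\sigma^2)/2$. By $(A_3)$ and a union bound, $\max_i|\xi\cdot\theta^{(i)}|=o(d)$ in probability. Hence $\Delta_i=|t\xi-\theta^{(i)}|^2/2$ satisfies $\max_i|\Delta_i/d-k_t|\to0$ in probability.

We have $NW(t\xi)=\sum_je^{L_j}$, where $L_j=\log\{f(\boldsymbol z_j|t\xi)/f(\boldsymbol z_j|\vartheta_j)\}$. Given $\xi$ and the $\vartheta_j$, the $L_j$ are independent, and $L_j\sim N(-\Delta_i,2\Delta_i)$ when $\vartheta_j=\theta^{(i)}$.

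Suppose first that $\alpha>k_1$. Tilting $N(-\Delta,2\Delta)$ by $e^L$ gives $N(\Delta,2\Delta)$. Lemma 2.2 with $B=e^{(\alpha+k_1)d/2}$ therefore shows that $W(\xi)\to1$ in probability, and Corollary 3.1 applies.

Suppose now that $\alpha<k_1$. We use the low-temperature calculation for the random energy model (Derrida, 1981):

$$\frac1d\log\sum_je^{L_j}\to2\sqrt{\alpha k_t}-k_t\quad\text{in probability}. \tag{7}$$

The lower bound in (7) holds because the maximum of $N$ independent standard normal variables is $\sqrt{2\alpha d}+o_P(\sqrt d)$. For the upper bound, let $0<b\le1$. The conditional mean of $(\sum_je^{L_j})^b$ is at most $N\max_ie^{-b(1-b)\Delta_i}$. Markov's inequality bounds the left side of (7) by $\alpha/b-(1-b)k_t+o_P(1)$. The infimum of $\alpha/b-(1-b)k_t$ over $b$ is the right side of (7).

Since $\psi(\theta)=|\theta|^2/2$ up to a constant, (7) gives

$$d^{-1}\{\psi_D(t\xi)-\psi_D(\xi)\}\to2\sqrt{\alpha k_t}-2\sqrt{\alpha k_1}.$$

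The derivative of this limit at $t=1$ is $\sqrt{\alpha/k_1}<1$. We can therefore fix $t>1$ and $c>0$ such that

$$G=\{\theta:\psi_D(t\theta)-\psi_D(\theta)\le d(\log t-c)\}$$

has $\gamma(G)\to1$ in probability. If $p_D$ is proper, then

$$1\ge p_D(tG)=t^d\int_Gp_D(t\theta)\,d\theta\ge e^{cd}p_D(G).$$

So in all cases $\operatorname{Err}(D)\ge\gamma(G)-e^{-cd}$. ∎

Table 1 compares the designs. Draws from the posterior raised to a power $\zeta$ have $\sigma^2=1/\zeta$. The last row is thus an idealized version of the pilot run with $\zeta=1/2$ in Liang et al. (2016). In this model, spreading subexponentially many auxiliary parameters in this way is exponentially worse than using the mode alone.

**Table 1:** Threshold $N=b^{d+o(d)}$ in the normal location model.

| Design | Base $b$ |
|---|---|
| Best possible database | $\sqrt2\approx1.41$ |
| One auxiliary parameter, at the mode | $e^{1/2}\approx1.65$ |
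| $e^{o(d)}$ auxiliary parameters drawn from $p$, AEX weights | $e\approx2.72$ |
| $e^{o(d)}$ auxiliary parameters drawn from $p^{1/2}$, AEX weights | $e^{3/2}\approx4.48$ |

## 5 General Exponential Families

Near a phase transition, the posterior need not be close to normal, and $\psi$ can be arbitrarily steep. We show in Section 5.1 that a database size depending only on $d$ still suffices. In Section 5.2 we show that its exponent is sharp for importance sampling.

### 5.1 A Design for Every Model

Put $U=V+\psi$ and $U_D=V+\psi_D=U+\log W$. Add a constant to $V$ so that $\min U=0$. Translate $\theta$ so that the convex body $K_1=\{U\le d\}$ has centroid zero. Define

$$M=d\log^2d,\qquad t=\frac1{d\log d},\qquad \tau=\frac{td}M,\qquad K=\{U\le M\},\qquad K_0=K_1\cap(-K_1).$$

Write $|\theta|_K=\inf\{r>0:\theta\in rK\}$ and $K^\circ=\{n:n\cdot\theta\le1\text{ for all }\theta\in K\}$. The *cone measure* on $\partial K$ is the law of $\theta/|\theta|_K$ for $\theta$ uniform on $K$.

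**Level-Set Design.** Let $\lambda$ be the equal mixture of the uniform distribution on $(1-t)K$ and the cone measure on $\partial K$. Take $N=\lceil d^{(1/2+\delta)d}\rceil$ independent draws with the mixture weights, where $\delta>0$ is fixed.

The interior points serve to estimate $\kappa$. The boundary points keep $p_D$ from spreading beyond $K$.

In this subsection $d$ is large, $\eta=d^{-\delta d/4}$, and all $o(\cdot)$ terms are uniform over models satisfying $(A_0)$. Subgradients are chosen with minimal norm, so that they are measurable. We use two results from convex geometry.

- A convex body $L$ with centroid zero has $\operatorname{vol}(L\cap-L)\ge2^{-d}\operatorname{vol}L$ (Milman and Pajor, 2000).
- Every symmetric convex body has a linear image $L$ such that $L$ and $L^\circ$ can each be covered by $C^d$ Euclidean unit balls, where $C$ is an absolute constant (Milman, 1986; Pisier, 1989, Chapter 7).

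By convexity, $K$ lies in the dilate of $K_1$ by $M/d$ about a minimizer of $U$. Writing $Z=\int e^{-U}$, which is at least $e^{-d}\operatorname{vol}K_1$, we obtain

$$\operatorname{vol}K\le d^{o(d)}\operatorname{vol}K_0,\qquad \operatorname{vol}K\le d^{o(d)}Z. \tag{8}$$

The next lemma adds a point to its normal vector. This is the device of Minty (1962), and it underlies the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 5.1** *The set $K\times2K^\circ$ has a Borel partition into $J\le d^{d/2+o(d)}$ cells such that $(x-x')\cdot(n-n')\le\tau$ whenever $(x,n)$ and $(x',n')$ lie in the same cell.*

*Proof.* The statement is linearly invariant, so we may assume that $K_0$ and $K_0^\circ$ are each covered by $C^d$ unit balls. By a packing argument and (8), $K$ is covered by at most $3^d\operatorname{vol}K/\operatorname{vol}K_0=d^{o(d)}$ translates of $K_0$. Also $K^\circ\subset K_0^\circ$. Hence $K+2K^\circ$ is covered by $d^{o(d)}$ balls of radius $3$.

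Since $\tau=1/(d\log^3d)$, this set can be partitioned into $d^{o(d)}(1+6/\sqrt\tau)^d=d^{d/2+o(d)}$ sets of diameter at most $2\sqrt\tau$. Classify $(x,n)$ by the set containing $x+n$, and use

$$4(x-x')\cdot(n-n')\le|(x+n)-(x'+n')|^2. \qquad ∎$$

**Lemma 5.2** *(Interior) Let $\epsilon=(\log d)^{-1/2}$ and $H_0=\{\theta\in(1-t)K:W(\theta)<1-2\epsilon\}$. Then $E\operatorname{vol}H_0\le2\eta\operatorname{vol}K$.*

*Proof.* For $\theta\in(1-t)K$, let $w(\theta)$ be a subgradient of $U$. For each $x\in K$ we have $\theta+tx\in K$, so $t\,w(\theta)\cdot x\le M$. Thus $tw(\theta)/M\in K^\circ$.

Divide $(1-t)K$ into classes according to the cell containing $(\theta,tw(\theta)/M)$. For $\theta$ and $\vartheta$ in the same class, convexity of $\psi$ and $V$ gives

$$\mathrm{KL}\big(f(\cdot|\theta)\,\|\,f(\cdot|\vartheta)\big)\le(\theta-\vartheta)\cdot(\nabla\psi(\theta)-\nabla\psi(\vartheta))\le(\theta-\vartheta)\cdot(w(\theta)-w(\vartheta))\le\frac{M\tau}t=d .$$

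The classes of relative volume below $\eta/J$ together have relative volume at most $\eta$. Let $\theta$ belong to any other class, and let $\bar g$ be the average of $f(\cdot|\vartheta)$ over that class. Then $g_\lambda\ge\eta\bar g/(2J)$, and $\mathrm{KL}(f(\cdot|\theta)\|\bar g)\le d$ by convexity of the divergence.

Under $f(\cdot|\theta)$, the positive part of $\log\{f(\cdot|\theta)/\bar g\}$ has mean at most $d+1$. So $f(\cdot|\theta)/g_\lambda$ exceeds

$$B=(2J/\eta)e^{(d+1)/\epsilon}$$

with probability at most $\epsilon$ under $f(\cdot|\theta)$. Lemma 2.2 now gives

$$P(W(\theta)<1-2\epsilon)\le B/(N\epsilon^2)\le d^{-3\delta d/4+o(d)}\le\eta .$$

Integration over $\theta$ completes the proof. ∎

**Lemma 5.3** *(Exterior) There is a set $E_0\subset\partial K$ of cone measure at most $2\eta$ such that, with probability tending to one,*

$$U_D(rx)\ge Mr/2\qquad\text{for all }x\in\partial K\setminus E_0\text{ and }r\ge r_0:=1+5t .$$

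*Proof.* If $V(rx)=\infty$ for every $r>1$, the inequality is automatic. We consider only the other points $x\in\partial K$. Each of them lies in the interior of the domain of $V$, so $U(x)=M$ and $V$ has a subgradient $v$ at $x$.

For $\boldsymbol z\sim f(\cdot|x)$, define the affine function

$$\ell(\theta)=M+(S(\boldsymbol z)+v)\cdot(\theta-x).$$

It satisfies $Ee^{\ell(\theta)}\le e^{U(\theta)}$. Call $(x,\boldsymbol z)$ *regular* if

$$g_\lambda(\boldsymbol z)\le8f(\boldsymbol z|x),\qquad e^{\ell(0)}\le8e^d,\qquad \int_Ke^\ell\le8e^M\operatorname{vol}K .$$

By Markov's inequality, this has probability at least $5/8$ for each $x$. If a regular pair occurs among the $(\vartheta_j,\boldsymbol z_j)$, its term in $\kappa_D$ alone gives

$$U_D\ge\ell-\log(8N)\ge\ell-M/8. \tag{9}$$

For a regular pair, put $a=M-\ell(0)\ge7M/8$, $b=M/a$ and $n=(S(\boldsymbol z)+v)/a$. Then $n\cdot x=1$ and $\ell(\theta)=M+a(n\cdot\theta-1)$.

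For $\theta\in K$, the set $(1-t)\theta+tK_0$ lies in $K$ and is symmetric about $(1-t)\theta$. Jensen's inequality and (8) give

$$\ell((1-t)\theta)\le M+\log\frac{8\operatorname{vol}K}{t^d\operatorname{vol}K_0}\le M+\frac M{16}.$$

Consequently

$$n\cdot\theta\le1+b/16+2t\qquad(\theta\in K), \tag{10}$$

and in particular $n\in2K^\circ$.

Define the *type* of a regular pair as the cell containing $(x,n)$, together with $\lfloor b/t\rfloor$. There are at most $J'=2J/t$ types. Suppose that $(x,\boldsymbol z)$ and $(x',\boldsymbol z')$ have the same type. Then $2-n\cdot x'-n'\cdot x\le\tau\le t$ and $|b-b'|\le t$. Applying (10) to $n'\cdot x$ gives

$$n\cdot x'\ge1-4t-b/16 .$$

Since $r_0(1-4t)\ge1$, we get $\ell(r_0x')\ge M-r_0M/16\ge7M/8$. As $\ell$ is affine and $\ell(0)\le M/8$,

$$\ell(rx')\ge\frac M8+\frac{3Mr}{4r_0}\ge\frac M8+\frac{Mr}2\qquad(r\ge r_0). \tag{11}$$

Call a type *common* if it has probability at least $\eta/J'$ when $x$ follows the cone measure. Let $E_0$ consist of the points $x'$ under consideration that produce a regular pair of common type with probability zero. The other types have total probability at most $\eta$, so $E_0$ has cone measure at most $8\eta/5$.

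Every common type occurs in the database, except with probability at most $J'\exp\{-N\eta/(2J')\}$, which tends to zero. When they all occur, (9) and (11) prove the lemma. ∎

The two lemmas leave out a small exceptional set. Convexity of $U_D$ controls that set, and leads to the following theorem.

**Theorem 5.1** *(Universal Upper Bound) Fix $\delta>0$. For every sequence of models satisfying $(A_0)$, the level-set design with $N=\lceil d^{(1/2+\delta)d}\rceil$ has $\operatorname{Err}(D)\to0$ in probability.*

*Proof.* We have $EW(\theta)=1$, and $U\le d$ on $K_0$. By Markov's inequality, with probability tending to one, $U_D(0)\le2d$ and the set $G_0=\{\theta\in K_0:U_D(\theta)\le2d\}$ has volume at least $\operatorname{vol}K_0/2$. We work on this event and on that of Lemma 5.3.

Put $\rho=r_0/(1-t)$, so that $(\rho-1)d\to0$. For $\theta\in(1-t)K\setminus H_0$, convexity gives

$$U_D(\rho\theta)\ge U_D(\theta)+(\rho-1)\{U_D(\theta)-U_D(0)\}\ge U(\theta)-\epsilon',$$

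where $\epsilon'=-\log(1-2\epsilon)+(\rho-1)(2d+1)\to0$. Define

$$\underline U(\theta)=\begin{cases}U(\theta/\rho)-\epsilon',&\theta\in r_0K,\\ M|\theta|_K/2,&\theta\notin r_0K,\end{cases}\qquad H=\{\theta\in8K:U_D(\theta)<\underline U(\theta)\}.$$

The set $H$ lies in the union of $\rho H_0$ and the part of the cone over $E_0$ inside $8K$. By Lemmas 5.2 and 5.3, with probability tending to one, $\operatorname{vol}H\le\sqrt\eta\operatorname{vol}K$. We assume this as well.

Take any $\theta^*\in\mathbb R^d$, and put $R=|\theta^*|_K$ and $c=\min(1/2,4/R)$. The set $(1-c)G_0+c\theta^*$ lies in $5K$. Its volume is at least $2^{-d-1}\operatorname{vol}K_0$, which exceeds $\operatorname{vol}H$ by (8). It therefore contains a point $\theta\notin H$, and

$$\underline U(\theta)\le U_D(\theta)\le2d(1-c)+cU_D(\theta^*).$$

If $R\le8$, then $\underline U\ge-1$ gives $U_D(\theta^*)\ge-4d$. If $R>8$, then $|\theta|_K\ge3$ because $K_0$ is symmetric, and we get $U_D(\theta^*)\ge MR/4$. Hence

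$$\int e^{-U_D}\le e^{\epsilon'}\rho^dZ+e^{4d}\operatorname{vol}H+\int_{K^c}e^{-M|\theta|_K/4}\,d\theta=(1+o(1))Z. \tag{12}$$

Here the last integral equals $\operatorname{vol}K\int_1^\infty d\,r^{d-1}e^{-Mr/4}dr\le e^{-M/4}\operatorname{vol}K$, and we used (8).

It remains to show that $W$ is close to one under $p$. Convexity gives $U\ge M|\theta|_K/2$ outside $K$, so $p(K)\to1$. It also gives $U((1-t)\theta)\le U(\theta)+td$, so $p((1-t)K)\ge(1-t)^de^{-td}p(K)\to1$. Using $EW=1$, Lemma 5.2 and (8), we find

$$E\int|W-1|\,p=2E\int(1-W)^+p\le2\{o(1)+2\epsilon+2\eta\operatorname{vol}K/Z\}\to0 .$$

Thus $\int\min(p/W,p)\to1$ in probability. By (12), $\int p/W\le1+o(1)$ with probability tending to one. These two facts give $\int|p/W-p|\to0$ in probability, which proves the theorem. ∎

### 5.2 A Two-Phase Model

Let the sample space consist of the origin and the sphere of radius $A$ in $\mathbb R^d$, with $S(\boldsymbol x)=\boldsymbol x$. The base measure gives mass one to the origin and spreads mass $e^{-A}$ uniformly over the sphere. Take $\boldsymbol y=0$ and a flat prior. With $v$ uniform on the unit sphere,

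$$\kappa(\theta)=1+E\,e^{A(\theta\cdot v-1)}.$$

For fixed $d$ and $A\to\infty$, $\kappa(\theta)$ tends to one when $|\theta|<1$ and to infinity when $|\theta|>1$. The model thus has a first-order transition on the unit sphere. The bounds $\kappa\ge1$ and $\kappa(\theta)\ge P(v_1\ge1/2)e^{A(|\theta|/2-1)}$ justify dominated convergence. So $p$ converges in total variation to the uniform distribution on the unit ball $\mathbb B$.

**Theorem 5.2** *(Worst-Case Lower Bound) Fix $\delta\in(0,1/2)$. There are radii $A=A_d$ such that, in the two-phase model, every sequence of importance-sampled databases with $N\le d^{(1/2-\delta)d}$ has $\operatorname{Err}(D)\to1$ in probability. The trial densities are arbitrary, and the draws need not be independent.*

*Proof.* We take $A\ge d$ large enough, depending only on $d$, that $p$ is within $1/d$ of the uniform distribution on $\mathbb B$ and the two further requirements below hold. Write the nonzero database points as $\boldsymbol z_j=Av_j$.

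Their total weight has mean at most $e^{-A}$, the base measure of the sphere. So it is at most $Ae^{-A}$ with probability at least $1-1/A$. We work on this event and may assume that $p_D$ is proper.

*Case 1: the database contains the origin.* Every trial density is at most one at the origin, so the total weight $\omega_0$ there is at least $1/N$. Hence

$$1\le\kappa_D(\theta)/\omega_0\le1+NA\max_je^{A(\theta\cdot v_j-1)},$$

where an empty maximum is zero. For large $A$, the right side is at most $2$ on the polyhedron $\mathcal P=\{\theta:\theta\cdot v_j\le e^{-1/d}\text{ for all }j\}$. Therefore $p_D(\mathbb B)\le2\operatorname{vol}\mathbb B/\operatorname{vol}\mathcal P$.

Let $R=d^{1/d}$. The set $R\mathbb B\setminus\mathcal P$ is a union of at most $N$ caps. Each lies in a ball of radius

$$\sqrt{R^2-e^{-2/d}}\le R\sqrt{2(1+\log d)/d}.$$

For large $d$, it follows that

$$\operatorname{vol}\mathcal P\ge d\,\operatorname{vol}\mathbb B\,\Big[1-N\{2(1+\log d)/d\}^{d/2}\Big]\ge\frac d2\operatorname{vol}\mathbb B .$$

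So $p_D(\mathbb B)\le4/d$ and $\operatorname{Err}(D)\ge1-5/d$.

*Case 2: the database omits the origin.* Now $\psi_D$ is within $\log N$ of $\max_j(A\theta\cdot v_j+\log\omega_j)$. The set where $p_D\operatorname{vol}\mathbb B\in[1/d,d]$ is therefore covered by $N$ slabs of width $(2\log d+\log N)/A$. For large $A$, these slabs occupy at most a fraction $1/d$ of $\mathbb B$.

The set where $p_D\operatorname{vol}\mathbb B>d$ also occupies at most a fraction $1/d$ of $\mathbb B$. The rest of $\mathbb B$ has $p_D$-mass at most $1/d$. Hence $\operatorname{Err}(D)\ge1-4/d$. ∎

The same model explains why the level-set design places points on the boundary. For fixed $d$ and $N$, the posterior predictive probability of the sphere, $\int(1-1/\kappa)p$, tends to zero as $A\to\infty$. A database built with $\lambda=p$ then contains only the origin with probability tending to one, and its stationary measure is flat. The design of Theorem 3.1(b) therefore admits no bound over all models, even when $d=1$.

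## 6 Conclusion

We have determined the leading exponent of the database size that frozen AEX needs in three settings, for exponential families satisfying $(A_0)$. Asymptotically normal posteriors with asymptotically flat priors require $2^{d/2+o(d)}$ stored points under the best possible design. In the normal location model, the original weights under $(A_3)$ require $e^{(1+\sigma^2)d/2+o(d)}$. Over all models, importance sampling requires $d^{d/2+o(d)}$ in the worst case. The storage cost of a well-designed database can thus be bounded without reference to the strength of dependence, but it is exponential in the dimension even for a normal posterior.

These results concern the joint posterior in total variation. They do not rule out smaller databases that reproduce a few marginals or moments. The designs in Theorems 3.1(b) and 5.1 also use the posterior or its level sets, and we have not analyzed the cost of learning them.

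Theorem 5.2 is restricted to importance weights. Free weights can move the facets of $\mathcal P$ inside the ball, and such polytopes approximate a ball with exponentially many facets (Kur, 2020). For unrestricted weights, our results place the worst-case size between $2^{d/2-o(d)}$ and $d^{d/2+o(d)}$. Its exact order remains open.
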